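# A Short Convergence and Complexity Analysis of the Adaptive Conic Cubic Overestimation Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the worst-case complexity theorem for Zhao's Adaptive Conic Cubic Overestimation (ACCO) method. We assume that the objective is bounded below with a Lipschitz gradient, that the model matrices and horizontal vectors are bounded, and that each step satisfies a Cauchy condition and keeps the conic denominator above a fixed positive constant. The method then needs $O(\epsilon^{-2})$ successful iterations to bring the gradient norm below $\epsilon\le1$. The total count has the same order if the regularization parameter never falls by more than a fixed factor in one iteration. The proof uses no bound on the step length. It recovers Zhao's constants, except that the total count needs a logarithmic correction when the initial regularization parameter is below $\epsilon$; an example shows that a correction is necessary in our setting. The same estimates prove that the whole gradient sequence tends to zero.

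**Key words.** conic model, adaptive cubic regularization, Cauchy condition, iteration complexity, global convergence, unconstrained optimization

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is differentiable with gradient $g$.

Besides line search and trust region methods (see [2, 3]), problem (1.1) can be treated by adding a cubic term to a quadratic model. Nesterov and Polyak [4] established global complexity bounds for this approach, and Cartis, Gould and Toint [5, 6] developed an adaptive version with inexact steps. Zhao [1] replaced the quadratic part by the conic model of Davidon [7] and Sorensen [8], obtaining

$$m_k(s)=f(x_k)+\frac{g_k^Ts}{1+h_k^Ts}+\frac{s^TB_ks}{2(1+h_k^Ts)^2}+\frac{\sigma_k}{3}\|s\|^3. \tag{1.2}$$

Here $B_k$ is symmetric, $h_k$ is the horizontal vector and $\sigma_k>0$. We take the complexity theorem [1, Theorem 5.4] as the main result of that paper. We also prove its global convergence results [1, Theorems 4.5–4.7].

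The proof in [1] follows [5, 6], which are the closest earlier work. It estimates the Cauchy decrease through the root of a quadratic equation and proves an upper bound on $\|s_k\|$. It then decides which branch of each estimate applies when $\sigma_k$ is large. The general frameworks in [9, 10] take a step bound and a decrease estimate as hypotheses, so both must still be verified for a cubic model.

Other analyses change the algorithm. The concise one in [11] ties a trust region radius to $\|g_k\|$. The one in [12] requires approximate stationarity of the model and a further acceptance test.

Our proof makes three simplifications.

First, we keep the cubic term when estimating the model error; the proof in [1] discards it. For a constant $M$, the error at a step of length $r$ is at most $\frac M2r^2-\frac{\sigma_k}3r^3$. This never exceeds $M^3/(6\sigma_k^2)$, whatever $r$ is. The step bound therefore disappears from the complexity proof.

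Second, we compare the step with one explicit point on the steepest descent ray. No equation is solved and no branches arise. Together the two estimates give

$$1-\rho_k\le\Big(\frac{M^2}{\sigma_k\epsilon}\Big)^{3/2}\qquad\text{if } \|g_k\|\ge\epsilon \text{ and } \sigma_k\epsilon\ge M^2,$$

where $\rho_k$ is the ratio of actual to predicted decrease.

Third, we show that $f(x_k)-\frac{\eta_1}{36M}\|g_k\|^2$ is nonincreasing, where $\eta_1$ is the acceptance threshold. This replaces the multi-iteration argument that passes from $\liminf\|g_k\|=0$ to $\lim\|g_k\|=0$ in [2, 5], and that is still invoked in [13].

The ingredients have precedents. Dominating the model error by the regularizer is the principle of [4]. Absorbing a lower power into a higher one, at the cost of an additive constant, is the device used for Hölder gradients in [14, 15]. Our monotone quantity is a one-step form of the estimate in the proof of [3, Theorem 4.6]. The induction on $\sigma_k$ and the final counting are those of [6]. The contribution here is the shorter route between these steps.

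Section 2 states the algorithm, and Section 3 proves the two model estimates. Section 4 treats global convergence. Section 5 gives the complexity bounds and compares them with [1], and Section 6 closes the paper. No proof depends on a cited result.

Notation: $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $g_k=g(x_k)$.

## 2. The Adaptive Conic Cubic Overestimation Method and Algorithm

Fix $0<c_1<\frac12$. We use the model on the half-space

$$D_k=\{s\in R^n:\ 1+h_k^Ts\ge c_1\}.$$

**Algorithm 2.1** (ACCO)

*Step 0.* Choose $x_0$, $\sigma_0>0$, $\epsilon\ge0$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1\le\gamma_2$. Put $k=0$.

*Step 1.* Stop if $\|g_k\|<\epsilon$ or $g_k=0$.

*Step 2.* Choose $B_k$ and $h_k$. Find $s_k\in D_k$ such that

$$m_k(s_k)\le m_k(-\alpha g_k)\quad\text{for all }\alpha\ge0\text{ with }-\alpha g_k\in D_k. \tag{2.1}$$

*Step 3.* Put

$$\delta_k=f(x_k)-m_k(s_k),\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{\delta_k}.$$

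If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise it is *unsuccessful* and $x_{k+1}=x_k$.

*Step 4.* Choose

$$\sigma_{k+1}\in\begin{cases}(0,\sigma_k] & \text{if }\rho_k>\eta_2,\\ [\sigma_k,\gamma_1\sigma_k] & \text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k] & \text{if }\rho_k<\eta_1.\end{cases}$$

Increase $k$ by one and return to Step 1.

**Remark.**

(1). A step satisfying (2.1) exists because $m_k$ is continuous and coercive on the closed set $D_k$. Since $0$ is interior to $D_k$ and $\nabla m_k(0)=g_k\ne0$, we have $\delta_k>0$. Hence $\rho_k$ is defined and $f(x_k)$ is nonincreasing.

(2). In [1], $B_k$ and $h_k$ come from particular update formulas, but the global analysis uses only bounds on them. We allow any bounded choices.

(3). Condition (2.25) of [1] requires $c_1\le1+h_k^Ts\le c_2$ for all $s\in R^n$, with $c_2>1$. Read literally, it forces $h_k=0$. We need only the lower bound, and only at $s_k$. The Cauchy condition of [1] implies (2.1). Thus Algorithm 2.1 covers the method of [1], whether (2.25) is imposed everywhere or just at the trial steps.

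## 3. Estimates for the Adaptive Conic Cubic Overestimation Model

The following conditions are in force for the rest of the paper. They all hold under the hypotheses of [1].

**Assumption 3.1**

A1. $f$ is differentiable and $f(x)\ge f_{low}$ for all $x$.

A2. $\|B_k\|\le k_B$ and $\|h_k\|\le h_{max}$ for all $k$.

A3. $\|g(x)-g(y)\|\le k_H\|x-y\|$ for all $x,y$, where $k_H>0$.

Integrating A3 along a segment gives

$$f(x+s)\le f(x)+g(x)^Ts+\frac{k_H}{2}\|s\|^2. \tag{3.1}$$

Taking $s=-g(x)/k_H$ shows that $\|g(x)\|^2\le2k_H(f(x)-f_{low})$. So $\|g\|$ is bounded on the level set $\{x: f(x)\le f(x_0)\}$, which contains all iterates. Let $c_3$ be any such bound, and set

$$M=\frac{k_H+k_B+c_3h_{max}}{c_1^2}.$$

For $s\in D_k$ and $\nu=1+h_k^Ts$, the model can be written as

$$m_k(s)=f(x_k)+g_k^Ts+e_k(s)+\frac{\sigma_k}{3}\|s\|^3,\qquad e_k(s)=\frac{s^TB_ks}{2\nu^2}-\frac{(g_k^Ts)(h_k^Ts)}{\nu}. \tag{3.2}$$

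Since $\nu\ge c_1\ge2c_1^2$,

$$|e_k(s)|\le\frac{k_B+c_3h_{max}}{2c_1^2}\|s\|^2\le\frac{M-k_H}{2}\|s\|^2. \tag{3.3}$$

The next lemma bounds the model error from above and the predicted decrease from below.

**Lemma 3.2** *At every iteration the following statements hold.*

*(a)* $f(x_k+s_k)-m_k(s_k)\le M^3/(6\sigma_k^2)$.

*(b) If $t>0$ satisfies $Mt\le\|g_k\|$ and $\sigma_kt^2\le\|g_k\|$, then $\delta_k\ge t\|g_k\|/6$.*

**Proof.** (a) Put $r=\|s_k\|$. By (3.1)–(3.3),

$$f(x_k+s_k)-m_k(s_k)\le\frac M2r^2-\frac{\sigma_k}{3}r^3.$$

The right side is largest at $r=M/\sigma_k$, where it equals $M^3/(6\sigma_k^2)$.

(b) Put $s=-tg_k/\|g_k\|$. Then $|h_k^Ts|\le h_{max}c_3/M\le c_1^2<\frac14$, so $s\in D_k$. By (2.1), (3.2) and (3.3),

$$\delta_k\ge t\|g_k\|-\frac M2t^2-\frac{\sigma_k}{3}t^3\ge\Big(1-\frac12-\frac13\Big)t\|g_k\|. \qquad\square$$

## 4. Convergence analysis

For $\epsilon>0$, define

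$$\kappa=\frac{M}{(1-\eta_2)^{1/3}},\qquad \bar\sigma=\max\Big\{\sigma_0,\frac{\gamma_2\kappa^2}{\epsilon}\Big\}. \tag{4.1}$$

We first control the regularization parameter and the progress made by an accepted step.

**Lemma 4.1** *Let Assumption 3.1 hold and let $\epsilon>0$. Then every $\sigma_k$ generated by Algorithm 2.1 is at most $\bar\sigma$, and every successful iteration satisfies*

$$f(x_k)-f(x_{k+1})\ge\frac{\eta_1\epsilon^{3/2}}{6\sqrt{\bar\sigma}}. \tag{4.2}$$

**Proof.** Every iteration that passes Step 1 has $\|g_k\|\ge\epsilon$. Lemma 3.2(b) with $t=\sqrt{\epsilon/\tau}$ therefore gives

$$\delta_k\ge\frac{\epsilon^{3/2}}{6\sqrt\tau}\qquad\text{for every }\tau\ge\max\{\sigma_k,M^2/\epsilon\}. \tag{4.3}$$

If $\sigma_k>\kappa^2/\epsilon$, we may take $\tau=\sigma_k$. With Lemma 3.2(a), this yields

$$1-\rho_k=\frac{f(x_k+s_k)-m_k(s_k)}{\delta_k}\le\Big(\frac{M^2}{\sigma_k\epsilon}\Big)^{3/2}<1-\eta_2,$$

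so $\sigma_{k+1}\le\sigma_k$. If $\sigma_k\le\kappa^2/\epsilon$, then $\sigma_{k+1}\le\gamma_2\sigma_k\le\bar\sigma$. By induction, $\sigma_k\le\bar\sigma$ throughout. Now (4.2) follows from $\rho_k\ge\eta_1$ and (4.3) with $\tau=\bar\sigma$. $\square$

Finite termination is an immediate consequence.

**Theorem 4.2** *Let Assumption 3.1 hold and let $\epsilon>0$. Then Algorithm 2.1 stops after finitely many iterations.*

**Proof.** By (4.2) and A1, only finitely many iterations are successful. Each later iteration multiplies $\sigma_k$ by at least $\gamma_1>1$, while $\sigma_k\le\bar\sigma$. $\square$

The next theorem describes the whole gradient sequence. It is not needed in Section 5.

**Theorem 4.3** *Let Assumption 3.1 hold and let $\epsilon=0$. Then*

$$\Phi_k=f(x_k)-\frac{\eta_1}{36M}\|g_k\|^2$$

*is nonincreasing. Either Algorithm 2.1 stops with $g_k=0$, or $\lim_{k\to\infty}\|g_k\|=0$.*

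**Proof.** Put $d=\|g_k\|-\|g_{k+1}\|$. If $d\le0$, clearly $\Phi_{k+1}\le\Phi_k$.

Let $d>0$, so that iteration $k$ is successful. Put $r=\|s_k\|$ and $t=d/(3M)$. Then $Mt\le\|g_k\|/3$. Also $d\le k_Hr\le Mr$, so $t\le r/3$. From $\delta_k>0$, (3.2) and (3.3), we have $\frac{\sigma_k}{3}r^3\le\|g_k\|r+\frac M2r^2$. Hence

$$\sigma_kt^2\le3\|g_k\|\frac{t^2}{r^2}+\frac32Mt\,\frac tr\le\frac{\|g_k\|}{3}+\frac{\|g_k\|}{6}\le\|g_k\|.$$

Lemma 3.2(b) now gives

$$f(x_k)-f(x_{k+1})\ge\frac{\eta_1d\|g_k\|}{18M}\ge\frac{\eta_1}{36M}\big(\|g_k\|^2-\|g_{k+1}\|^2\big).$$

Thus $\Phi_{k+1}\le\Phi_k$ in both cases.

Suppose that the algorithm never stops. The sequences $f(x_k)$ and $\Phi_k$ are nonincreasing and bounded below, so $\|g_k\|$ converges. Applying Theorem 4.2 with each positive tolerance shows that $\inf_k\|g_k\|=0$. No $g_k$ vanishes, so the limit is zero. $\square$

**Remark.**

(1). Theorem 4.3 contains Theorems 4.6 and 4.7 of [1]. It also gives Theorem 4.5 there: if only finitely many iterations are successful, the iterates are eventually constant, so their gradient is zero.

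(2). We do not claim the local linear rate of [1, Theorem 4.8]. That statement has no nondegeneracy hypothesis, and it fails in the present setting. Take $f(x)=x^4/(1+x^4)$, $x_0=\frac12$, $h_k=0$ and $B_k=f''(x_k)$, and keep $\sigma_k\ge12$. The iterates stay in $[-\frac12,\frac12]$, where $f''\ge0$. So $\delta_k>0$ gives $4s_k^2\le|g_k|\le4|x_k|^3$, and no iterate is zero. By Theorem 4.3, $x_k\to0$, yet $|x_{k+1}|/|x_k|\to1$.

## 5. Complexity analysis

Let $\epsilon>0$. Write $S$ and $U$ for the sets of successful and unsuccessful iterations performed before Algorithm 2.1 stops. These are the sets $S_g^\epsilon$ and $U_g^\epsilon$ of [1]. For the total count we use, as in [1], the additional condition

$$\sigma_{k+1}\ge\gamma_3\sigma_k\quad\text{whenever }\rho_k>\eta_2,\qquad\text{for a fixed }\gamma_3\in(0,1]. \tag{5.1}$$

**Theorem 5.1** *Let Assumption 3.1 hold, let $\epsilon>0$, and let $\bar\sigma$ be given by (4.1). Then*

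$$|S|\le\frac{6(f(x_0)-f_{low})}{\eta_1}\sqrt{\bar\sigma}\,\epsilon^{-3/2}. \tag{5.2}$$

*If (5.1) also holds, then*

$$|S|+|U|\le\Big(1-\frac{\log\gamma_3}{\log\gamma_1}\Big)|S|+\frac{\log(\bar\sigma/\sigma_0)}{\log\gamma_1}. \tag{5.3}$$

**Proof.** Summing (4.2) over $S$ gives (5.2). Let $N=|S|+|U|$, which is finite by Theorem 4.2. Step 4, condition (5.1) and Lemma 4.1 give

$$\sigma_0\,\gamma_3^{|S|}\gamma_1^{|U|}\le\sigma_N\le\bar\sigma.$$

Taking logarithms proves (5.3). $\square$

It remains to express these bounds with the constants of [1]. For any $c_2>1$, these are

$$k_{HB}=\frac{27(\sqrt2+1)\sqrt{c_2}\,M}{1-\eta_2},\qquad c_7=C\max\{k_{HB}\sqrt{\gamma_2},\sqrt{\sigma_0}\},\qquad c_8=C\sqrt{\sigma_0},$$

$$c_9=\Big(1-\frac{\log\gamma_3}{\log\gamma_1}\Big)c_7+\frac{\max\{1,\gamma_2k_{HB}^2\}}{\log\gamma_1},$$

where $C=6(\sqrt2+1)c_2^{3/2}(f(x_0)-f_{low})/\eta_1$.

**Corollary 5.2** *Let Assumption 3.1 hold and let $\epsilon>0$.*

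*(i) If $\epsilon\le1$, then $|S|\le c_7\epsilon^{-2}$.*

*(ii) If $\sigma_0\epsilon\ge\gamma_2k_{HB}^2$, then $|S|\le c_8\epsilon^{-3/2}$.*

*(iii) If $\epsilon\le1$ and (5.1) holds, then*

$$|S|+|U|\le c_9\epsilon^{-2}+\frac{\max\{0,\log(\epsilon/\sigma_0)\}}{\log\gamma_1}.$$

*In particular, $|S|+|U|\le c_9\epsilon^{-2}$ when (5.1) holds and $\epsilon\le\min\{1,\sigma_0\}$.*

**Proof.** Put $A=\gamma_2k_{HB}^2$. Since $\kappa\le k_{HB}$, we have $\bar\sigma\le\max\{\sigma_0,A/\epsilon\}$. This is at most $\max\{\sigma_0,A\}/\epsilon$ in case (i), and it equals $\sigma_0$ in case (ii). Both claims follow from (5.2). For (iii), insert (i) and

$$\log\frac{\bar\sigma}{\sigma_0}\le\max\Big\{0,\ \log\frac{A}{\epsilon^2}+\log\frac{\epsilon}{\sigma_0}\Big\}\le\frac{A}{\epsilon^2}+\max\Big\{0,\log\frac{\epsilon}{\sigma_0}\Big\}$$

into (5.3). $\square$

**Remark.** Corollary 5.2 is [1, Theorem 5.4], without its ceilings and with two corrections. The examples below show that neither can be omitted when only bounds on $B_k$ and $h_k$ are used, as they are both here and in the proof in [1]. The examples do not use the particular update formulas of [1].

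(1). The restriction $\epsilon\le1$ is not stated in [1], although the proof there uses it. Take $f(x)=x^2/2$, $x_0=2\epsilon$, $B_k=1$, $h_k=0$ and $\sigma_k=\sigma_0$. Every iteration has $\rho_k>1$, and $\delta_k>0$ gives $|s_k|\le\sqrt{6\epsilon/\sigma_0}$. Hence $|S|\ge\sqrt{\epsilon\sigma_0/6}$. For large $\sigma_0$, however,

$$c_7\epsilon^{-2}=12(\sqrt2+1)c_2^{3/2}\sqrt{\sigma_0}/\eta_1.$$

So (i) fails if $\epsilon$, and then $\sigma_0$, are taken large enough.

(2). The logarithmic term in (iii) is absent from [1]. Take $f(x)=\sqrt{1+x^2}$, $x_0=1$, $\epsilon=\frac12$, $B_k=\frac14$ and $h_k=0$, and minimize the model exactly. At $x_k=1$ the step is $-t$, where $t>0$ solves $t/4+\sigma_kt^2=1/\sqrt2$. If $\sigma_k\le\frac1{20}$, then $t>2$, so the trial point has a larger function value and is rejected. Thus

$$|U|\ge\frac{\log(1/(20\sigma_0))}{\log\gamma_2}.$$

This tends to infinity as $\sigma_0\to0$, while $c_9$ stays bounded.

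## 6. Conclusions

Under Assumption 3.1, the complexity of the ACCO method follows from the two elementary estimates in Lemma 3.2. The cubic term caps the model error at every step length, and one test point supplies the required decrease. These estimates give Zhao's complexity theorem with the two corrections described above. The second estimate also yields a monotone quantity that proves $\|g_k\|\to0$. Setting $h_k=0$ gives the same proofs for adaptive cubic regularization under the Cauchy condition and a Lipschitz gradient.
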